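# The least number of sign conditions in a coercive exact penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact penalty function of Li and Peng has no false stationary points, but its explicit forms contain maxima and square roots. We show that such operations are unavoidable. Consider a continuously differentiable unconstrained reformulation of the nearest point problem for a closed convex set $X$, with any number of auxiliary variables. Suppose that it is coercive, and that its stationary points are bounded and all yield the solution. If it is uniquely determined by analytic equations and at most $k$ sign conditions, with intermediate values locally confined to compact sets, then $k$ is at least the length of the longest chain of faces of $X$. In particular, it can be analytic only if $X$ is affine. The Li–Peng function attains this bound for polyhedra, balls, ice-cream cones and semidefinite cones. For coercive algebraic penalty functions whose gradients stay away from zero at infinity, the bound holds even if exactness is required only in the limit of the penalty parameter. For the orthant in $\mathbb R^n$, a reformulation with $k$ sign conditions that merely retains the solution at a locally bounded stationary point has at least $2^{n-k}$ stationary points on an open set of data. This number is also sharp.

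## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. An exact penalty function replaces

$$\min_{x\in X} f(x) \tag{1}$$

by a single unconstrained problem. By subtracting Fukushima's regularized gap function [11] from $f$, Li and Peng [13] obtained

$$P_\alpha(x)=f(x)+(H_\alpha(x)-x)^T\nabla f(x)+\frac1{2\alpha}\|x-H_\alpha(x)\|^2, \tag{2}$$

where $H_\alpha(x)=\Pi_X(x-\alpha\nabla f(x))$ and $\Pi_X$ is the projection onto $X$. If $f$ is quadratic and $\alpha\|\nabla^2f\|<1$, then $P_\alpha$ has exactly the stationary points and minimizers of (1), and it is convex when $f$ is. It is now also known as the forward–backward envelope [18].

Li and Peng identify the projection in (2) as a main obstacle to using $P_\alpha$. Even for simple sets it introduces maxima, square roots or case distinctions. Maxima also occur in the classical differentiable penalty functions for inequalities [7], whereas Fletcher's function for regular equality constraints [10] needs none. We ask how many such operations an exact penalty function must contain.

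If only minimizers matter, maxima are easy to remove. With $t_+=\max\{0,t\}$ we have $t_+^2=\min_y(t+y^2)^2$. The price is a false stationary point at $y=0$. One might hope to eliminate it with further variables, multiplier estimates or regularization, or to let one maximum serve many constraints.

To cover all these possibilities, we test them on the problems

$$\min_{x\in X}\tfrac12\|x-\theta\|^2,\qquad \theta\in\mathbb R^n. \tag{3}$$

Every construction for strictly convex quadratic objectives must handle (3). A *reformulation* is a pair

$$\Phi:\mathbb R^N\times\mathbb R^n\to\mathbb R,\qquad h:\mathbb R^N\times\mathbb R^n\to\mathbb R^n,$$

such that $\nabla\Phi$ and $h$ are continuous. Throughout, $\nabla\Phi(z,\theta)$ is the gradient in $z$. One minimizes $\Phi(\cdot,\theta)$ and returns $x=h(z,\theta)$. The dimension $N$ is arbitrary. The two properties of interest are:

- **(E1)** $\nabla\Phi(z,\theta)=0$ implies $h(z,\theta)=\Pi_X(\theta)$.
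- **(E2)** For each $\theta$, the function $\Phi(\cdot,\theta)$ is coercive and its stationary points form a bounded set.

Let $\ell(X)$ be the largest $m$ for which $X$ has nonempty faces $F_0\subsetneq\cdots\subsetneq F_m$, where $X$ counts as a face. Our main result is that (E1) and (E2) force at least $\ell(X)$ sign conditions in the description of $(\Phi,h)$, in the sense of Definition 1. Analytic operations are free in this count, while a maximum, an even root or a comparison costs at most one. For polyhedra, balls, ice-cream cones and semidefinite cones, $P_\alpha$ attains the bound. In particular, no analytic modification of squared slack variables or of the Burer–Monteiro factorization [5] can satisfy both (E1) and (E2).

Earlier obstructions concern reformulations of a prescribed form. Bertsekas [3] showed that adding functions of the individual constraints to $f$ generally gives exactness only if these functions are nondifferentiable. The closest result is that of Levin, Kileel and Boumal [12, Theorem 2.4]. Unless all tangent cones of $X$ are subspaces, every smooth parametrization $\varphi$ of $X$ gives $f\circ\varphi$ a false stationary point for some linear $f$. We prescribe no form for the dependence on the objective. In that generality smoothness is no obstruction, as a $C^\infty$ example in Sect. 4 shows.

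Rabin [17] showed that verifying $m$ independent linear inequalities takes $m$ analytic sign tests; see also [15]. That result does not apply directly here, since the minimization over $z$ may perform the tests implicitly. Our proof combines topological degree with sign changes in power series. The sign changes are a concrete form of the fans of real algebraic geometry [2]. Related congruences for Euler characteristics and degrees in polynomial families appear in [14, 16].

Section 2 defines the count and develops the power series tools. Section 3 proves the lower bounds, including a version for sequential penalty functions and a bound on the number of stationary points. Section 4 shows that the bounds are attained, and Sect. 5 concludes.

## 2 Sign conditions, corners, and power series

A *system* consists of finitely many equations $e=0$ and *sign conditions* $g>0$ or $g\ge0$, whose left sides are real analytic on an open set.

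**Definition 1** A map $F$ on $\mathbb R^d$ *uses at most $k$ sign conditions* if the following holds for every closed ball $D$. There are finitely many systems $S_j$ in variables $(u,V,w)$, defined on open sets $U_j$ and having at most $k$ sign conditions each, such that:

(a) for each $u\in D$ there is exactly one triple $(j,V,w)$ for which $(u,V,w)$ solves $S_j$, and this triple has $V=F(u)$;

(b) the solutions of $S_j$ with $u\in D$ lie in a compact subset of $U_j$.

A map on a semialgebraic set $D$ uses at most $k$ sign conditions *algebraically* if (a) holds on $D$ for polynomial systems defined on the whole space. In this case (b) is not required.

The vector $w$ stores intermediate results. An analytic map uses no sign condition, and neither does an odd root. The function $u_+$ is described by the systems $\{V=u,\ u>0\}$ and $\{V=0,\ u\le0\}$. A square root is described by $\{V^2=u,\ V\ge0\}$. Hence a formula composed of analytic maps and $k$ binary maxima, absolute values or square roots uses at most $k$ sign conditions. Implicit definitions are allowed when their solution is unique.

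**Definition 2** The set $X$ has a *corner of order $m$* if there is an analytic map $c$ from a neighborhood of $0\in\mathbb R^m$ to $\mathbb R^n$ such that, for $t$ near $0$ and $1\le i\le m$,

$$c(t)\in X\ \text{ if } t\ge0,\qquad c(t_1,\dots,t_i,0,\dots,0)\notin X\ \text{ if } t_1,\dots,t_{i-1}>0>t_i. \tag{4}$$

**Lemma 3** *The set $X$ has a corner of order $\ell(X)$. It also has a corner of order $m$ if, near some point, it is defined by $m$ active analytic inequalities with independent gradients.*

*Proof* Given faces $F_0\subsetneq\cdots\subsetneq F_m$, choose $x_0\in F_0$ and $x_i\in F_i\setminus F_{i-1}$. Put $c(t)=x_0+\sum_it_i(x_i-x_0)$. The first part of (4) follows from convexity. If $x$ is the point in the second part, then

$$\frac{x+|t_i|x_i}{1+|t_i|}=x_0+\sum_{j<i}\frac{t_j}{1+|t_i|}(x_j-x_0)\in F_{i-1}.$$

Since $F_{i-1}$ is a face, $x\in X$ would imply $x_i\in F_{i-1}$, a contradiction.

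For active constraints $g\le0$ with independent gradients, the implicit function theorem gives an analytic $c$ with $g(c(t))=-t$. □

By *subanalytic* we mean globally subanalytic. This class contains the semialgebraic sets and the sets in (b), and is closed under Boolean operations and projections. Thus the triple in (a) is a subanalytic function of $u\in D$, and derivatives of subanalytic functions are subanalytic. We use four known facts. See [9] for the first three, and [6] and [8, Sect. 2] for the fourth.

- **(F1)** A subanalytic family of nonempty sets has a subanalytic selection.
- **(F2)** The finite members of a subanalytic family have uniformly bounded cardinality.
- **(F3)** A subanalytic map on an open subset of $\mathbb R^N$ is $C^1$ outside a closed subanalytic set of dimension less than $N$. Subanalytic maps do not increase dimension.
- **(F4)** A subanalytic function is given by terms on finitely many pieces, and the pieces are defined by the signs of terms.

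Here a *term* is built from variables and constants by sums, products, reciprocals, roots, and restrictions to $[-1,1]^q$ of functions analytic near that cube. Each operation is extended by zero outside its domain.

A *substitution* is a map $\mu:(0,\infty)^p\to(0,\infty)^p$ of the triangular form

$$\mu_i(\tau)=\prod_{j\le i}\tau_j^{a_{ij}},\qquad a_{ij}\in\mathbb Z_{\ge0},\quad a_{ii}\ge1.$$

Substitutions are diffeomorphisms and are closed under composition. "For small $\tau$" means for all $\tau$ in some cube $(0,\delta)^p$.

A *series* is the product of a monomial $\tau^\beta$, $\beta\in\mathbb Z^p$, and a convergent real power series. A function is *normal* if, for small $\tau$, it is zero or equals $\tau^\beta U(\tau)$ with $U$ analytic at $0$ and $U(0)\ne0$. We then call $\beta$ its *leading exponent*. For vectors these notions apply componentwise. A normal function has constant sign for small $\tau$ and remains normal after a substitution. If it is bounded, then $\beta\ge0$, so it is a power series.

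**Lemma 4** *Finitely many subanalytic functions on $(0,\delta)^p$ can be made normal by one substitution.*

*Proof* Suppose that the last nonzero entry $\beta_i$ of $\beta\in\mathbb Z^p$ is positive. Replacing $\tau_i$ by $\tau_i(\tau_1\cdots\tau_{i-1})^L$, with $L$ large, makes all exponents of $\tau^\beta$ nonnegative. Applying this to quotients, we can make any finite set of monomials totally ordered by divisibility.

The support of a nonzero convergent power series has finitely many minimal elements. The series is therefore a finite sum $\sum\tau^\beta U_\beta$, with distinct $\beta$ and $U_\beta(0)\ne0$. After a substitution, one of these monomials properly divides the others, and the sum is normal. Hence every series can be made normal.

We now argue by induction on terms. Sums and products of normal functions are series, and reciprocals are normal. The $q$th root of a positive normal function becomes normal when each $\tau_i$ is replaced by $\tau_i^q$. For a restricted analytic function of $\phi_1,\dots,\phi_q$, make all $\phi_i$ and $\phi_i\pm1$ normal. The argument then lies in $[-1,1]^q$ for all small $\tau$ or for none. In the first case the composition is a power series, and in the second it is zero.

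Finally, make all terms in (F4) normal. Their signs are then constant, so each given function equals a single term for small $\tau$. □

Let $\Lambda\subseteq\mathbb Z^p$ be a subgroup of rank $p$. There are exactly $2^p$ homomorphisms $\chi:\Lambda\to\{1,-1\}$. For a series $\phi=\sum b_\beta\tau^\beta$ with exponents in $\Lambda$, define

$$\phi^\chi=\sum\chi(\beta)b_\beta\tau^\beta .$$

Solving a linear system on a basis of $\Lambda$ gives $\zeta\in\mathbb C^p$ with $|\zeta_i|=1$ and $\zeta^\beta=\chi(\beta)$ on $\Lambda$. Thus $\phi^\chi(\tau)=\phi(\zeta_1\tau_1,\dots,\zeta_p\tau_p)$. For a vector $\phi$ of such series, it follows that

$$e(\phi^\chi)=e(\phi)^\chi \tag{5}$$

whenever $e$ is a polynomial, or $\phi$ consists of power series and $e$ is analytic at $\phi(0)$. In both cases $e(\phi)$ has exponents in $\Lambda$.

We will also take limits. If a normal function stays bounded as $\tau_j\to0$ with the other variables fixed, it contains no negative power of $\tau_j$. Its limit is obtained by deleting the terms that contain $\tau_j$. The limit is normal, and taking it commutes with $\phi\mapsto\phi^\chi$.

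## 3 False and multiple stationary points

We treat two cases together.

- **(A)** The reformulation $(\Phi,h)$ uses at most $k$ sign conditions.
- **(B)** The pair $(\Phi,h)$ also depends on a penalty parameter $r>0$. As a function of $(z,\theta,r)$, it uses at most $k$ sign conditions algebraically, and $\nabla\Phi$ and $h$ are continuous.

In case (A) the argument $r$ of $\Phi$ and $h$ is to be ignored.

Fix an analytic map $c$ near $0\in\mathbb R^m$. Let $z(t,r,s)$ be a subanalytic map into $\mathbb R^N$, defined for small positive $(t,r,s)\in\mathbb R^{m+2}$ and bounded in case (A). In order to differentiate $\Phi$, introduce small positive variables $\xi\in\mathbb R^N$ and put

$$u=(z+\xi,\ c(t),\ r),\qquad p=m+2+N.$$

Let $(j,V,w)$ be the triple assigned to $u$ by Definition 1, so that $V=(\Phi(u),h(u))$. In case (A), choose $D$ to contain the closure of the range of $u$ in its interior.

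By Lemma 4, some substitution $(t,r,s,\xi)=\mu(\tau)$ makes $j$ constant and makes $z$, $V$, $w$, $\nabla\Phi(u)$ and the left sides $g(u,V,w)$ of the sign conditions of $S_j$ normal. We then call $z$ *prepared*. Finitely many maps can be prepared with the same $D$ and the same substitution. Since $\mu$ is triangular, $z$ depends only on $\tau_1,\dots,\tau_{m+2}$.

Let $\Lambda(z)$ be the group generated by all exponents occurring in $(t,r,s,\xi,z,V,w)$. It has rank $p$. Let $\mathcal G(z)$ be the group of homomorphisms $\chi:\Lambda(z)\to\{1,-1\}$ that equal $1$ on the exponents of $r,s,\xi_1,\dots,\xi_N$ and on the leading exponent of each nonzero $g(u,V,w)$. These are at most $p-m+k$ conditions. Hence

$$|\mathcal G(z)|\ \text{is a power of }2,\qquad |\mathcal G(z)|\ge2^{m-k}. \tag{6}$$

**Lemma 5** *Let $v\in\mathbb R^N$, and let a prepared map $z$ satisfy $\nabla\Phi(z,c(t),r)=sv$ for small $\tau$. Then $\eta=h(z,c(t),r)$ is normal with exponents in $\Lambda(z)$, and the following statements hold.*

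(1) *For $\chi\in\mathcal G(z)$ and small $\tau$,*

$$\nabla\Phi(z^\chi,c(t^\chi),r)=sv,\qquad h(z^\chi,c(t^\chi),r)=\eta^\chi. \tag{7}$$

(2) *The pairs of series $(t^\chi,z^\chi)$, $\chi\in\mathcal G(z)$, are distinct.*

(3) *If $\chi\in\mathcal G(z)$, $t^\chi=t$, and $z^\chi$ equals a map $z'$ prepared together with $z$, then $\Lambda(z')=\Lambda(z)$ and $\mathcal G(z')=\mathcal G(z)$.*

*Proof* Let $\chi\in\mathcal G(z)$. In case (A), $(u,V,w)$ consists of power series, and its value at $0$ lies in $U_j$ by (b). So (5) applies in both cases. It shows that

$$u^\chi=(z^\chi+\xi,\ c(t^\chi),\ r)$$

and that $(u^\chi,V^\chi,w^\chi)$ satisfies the equations of $S_j$. A left side $g=\tau^\beta U$ becomes $\tau^\beta U^\chi$ and keeps its sign, and a zero left side stays zero. In case (A), the value at $\tau=0$ is unchanged, so the new point lies in $U_j$ and $u^\chi\in D$.

Thus $(j,V^\chi,w^\chi)$ is the unique triple assigned to $u^\chi$. In particular,

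$$(\Phi(u^\chi),h(u^\chi))=V^\chi. \tag{8}$$

By uniqueness, $(t^\chi,z^\chi)$ determines $V^\chi$ and $w^\chi$. It therefore determines $\chi$ on all generators of $\Lambda(z)$, which proves (2). Statement (3) follows because $\chi$ does not change which exponents occur.

To prove (1), put $\Psi=\Phi(u)$ and $\Gamma=\nabla\Phi(u)$. For $l>m+2$, let $b_{il}$ be the exponent of $\tau_l$ in $\xi_i$. The chain rule gives

$$\tau_l\frac{\partial\Psi}{\partial\tau_l}=\sum_{i=1}^Nb_{il}\,\xi_i\Gamma_i,\qquad l>m+2. \tag{9}$$

The matrix $(b_{il})$ is triangular and nonsingular, so $\Gamma$ has exponents in $\Lambda(z)$. The operator $\tau_l\,\partial/\partial\tau_l$ commutes with $\chi$, and $\xi^\chi=\xi$. Hence (9) also holds for $\Psi^\chi$ and $\Gamma^\chi$. By (8) and the chain rule, it holds for $\Psi^\chi$ and $\nabla\Phi(u^\chi)$ as well. Therefore $\nabla\Phi(u^\chi)=\Gamma^\chi$.

Now let $\tau_l\to0$ for all $l>m+2$. Then $\xi\to0$, $\Gamma\to sv$ and $h(u)\to\eta$. These limits commute with $\chi$, and $s^\chi=s$. This gives (7) and the assertion about $\eta$. □

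We can now prove the main lower bounds.

**Theorem 6** *Let $X$ have a corner of order $m$. If a reformulation satisfies* (E1) *and* (E2) *and uses at most $k$ sign conditions, then $k\ge m$.*

**Theorem 7** *Let $X$ have a corner of order $m$, and let $(\Phi,h)$ be as in* (B). *Suppose that each $\Phi(\cdot,\theta,r)$ is coercive with $\liminf_{\|z\|\to\infty}\|\nabla\Phi(z,\theta,r)\|>0$. Suppose also that, for each $\theta$,*

$$\sup\{\|h(z,\theta,r)-\Pi_X(\theta)\|:\nabla\Phi(z,\theta,r)=0\}\to0\quad\text{as } r\downarrow0. \tag{10}$$

*Then $k\ge m$.*

*Proof of Theorems 6 and 7* Note that (E1) implies (10). Assume that $k<m$. We show that a perturbed stationarity equation has both an odd and an even number of solutions.

*Step 1: the number is odd.* The gradient of a coercive $C^1$ function with bounded stationary set has degree one on every sufficiently large ball [1]. In case (A), let $Z$ be such an open ball for $\Phi(\cdot,c(0))$, containing all its stationary points. In case (B), let $Z=\mathbb R^N$. Consider

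$$\nabla\Phi(z,c(t),r)=b,\qquad z\in Z. \tag{11}$$

Fix small $(t,r)$. For all sufficiently small $b$, the solutions of (11) lie in a ball on which the degree at $b$ is one. This follows from continuity in case (A), and from the condition at infinity in case (B).

By (F3) and Sard's theorem, for almost every such $b$ the left side of (11) is $C^1$ with nonsingular Jacobian near each solution. The number of solutions is then finite and odd.

Let $\nu(t,r,b)$ be the number of solutions when it is finite, and zero otherwise. By (F2), $\nu$ is bounded and subanalytic. An integer-valued subanalytic function of $s$ is constant for small $s>0$. Thus, for fixed $(t,r)$ and almost every $v$, the number $\nu(t,r,sv)$ is odd for all sufficiently small $s>0$. The set of $(t,r,v)$ with this property is subanalytic, hence measurable. By Fubini's theorem we can fix one $v$ that has the property for almost every small $(t,r)$.

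List the solutions for $b=sv$ in lexicographic order as $z_1,z_2,\dots$, setting $z_i=0$ where $i>\nu$. This gives finitely many subanalytic maps. Prepare them together, and make $\nu(t,r,sv)$ normal as well. Then $\nu$ is constant for small $\tau$. The constant is odd, because $(t,r)$ ranges over an open set and $s\to0$ as $\tau_{m+2}\to0$. For small $\tau$, the solutions are exactly $z_1,\dots,z_\nu$.

*Step 2: the signs of $t$ cannot change.* Let $z$ be one of these solutions, let $\eta=h(z,c(t),r)$, and let $\chi\in\mathcal G(z)$. We claim that $t^\chi=t$.

First let $\tau_{m+2}\to0$, so that $s\to0$ with $t$ and $r$ fixed. The series $z$ and $\eta$ stay bounded, and have limits $\bar z$ and $\bar\eta$. By Lemma 5, $\bar z$ is stationary for the data $c(t)$ and has output $\bar\eta$. Likewise, $\bar z^\chi$ is stationary for $c(t^\chi)$ and has output $\bar\eta^\chi$.

Next let $\tau_{m+1}\to0$, so that $r\to0$ with $t$ fixed. By (10) and (4),

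$$\bar\eta\to\Pi_X(c(t))=c(t),\qquad \bar\eta^\chi\to\Pi_X(c(t^\chi)).$$

Since the limit commutes with $\chi$, the first relation also gives $\bar\eta^\chi\to c(t^\chi)$. Hence $c(t^\chi)\in X$ for small $\tau$.

Each $t_i^\chi$ equals $t_i$ or $-t_i$. Suppose that $i$ is the first index with $t_i^\chi=-t_i$. Letting $\tau_{i+1},\dots,\tau_m\to0$ and using the closedness of $X$, we obtain

$$c(t_1,\dots,t_{i-1},-t_i,0,\dots,0)\in X.$$

This contradicts (4), and the claim follows.

*Step 3: the number is even.* By Step 2 and (7), $z^\chi$ solves the same equation as $z$. It also lies in $Z$. Indeed, in case (A) it tends to $z(0)$, which is a stationary point of $\Phi(\cdot,c(0))$.

Thus $z^\chi$ agrees at every small $\tau$ with one of $z_1,\dots,z_\nu$. By analyticity, it agrees identically with one of them. By Lemma 5(3), the sets

$$\{z^\chi:\chi\in\mathcal G(z)\}$$

partition $\{z_1,\dots,z_\nu\}$. By Lemma 5(2) and (6), each has even cardinality. So $\nu$ is even, contrary to Step 1. □

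**Corollary 8** *A reformulation satisfying* (E1) *and* (E2) *cannot use fewer than $\ell(X)$ sign conditions. An analytic reformulation with these properties exists if and only if $X$ is affine.*

*Proof* The first statement follows from Lemma 3 and Theorem 6. A closed convex set that is not affine has a proper nonempty face, so $\ell(X)\ge1$. If $X$ is affine, take $\Phi=\|z-\Pi_X(\theta)\|^2$ and $h=z$. □

We now drop (E1) and (E2) and ask only that the solution be retained. Suppose that, for some $\bar x\in X$ and some $n\times m$ matrix $E$ of rank $m$,

$$\Pi_X(\bar x+Et)=\bar x+Et_+\qquad\text{for } t \text{ near } 0. \tag{12}$$

This holds with $m=n$ at a vertex of an orthant or of a full-dimensional box. It also holds for the cone of positive semidefinite $m\times m$ matrices, with $\bar x=0$ and $Et=\operatorname{diag}(t)$.

**Theorem 9** *Assume* (12), *and let a reformulation use at most $k$ sign conditions. Suppose that, for every $\theta$ near $\bar x$, some stationary point $z$ in a fixed ball has $h(z,\theta)=\Pi_X(\theta)$. Then $\Phi(\cdot,\bar x+Et)$ has at least $2^{m-k}$ stationary points for all $t$ in an open set whose closure contains $0$.*

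*If $k<m$, and for such a $t$ the function is coercive and has finitely many stationary points, near each of which it is $C^2$ with nonsingular Hessian, then at least $2^{m-k-1}$ of them are not local minimizers.*

*Proof* Let $\sigma$ range over the diagonal $m\times m$ matrices with diagonal entries $\pm1$. For small $t>0$, (F1) gives a bounded subanalytic choice $z_\sigma(t)$ of a stationary point for the data $c_\sigma(t)=\bar x+E\sigma t$, with output $\bar x+E\sigma_+t$.

Prepare these $2^m$ maps together and apply Lemma 5 with $v=0$. For every $\chi\in\mathcal G(z_\sigma)$, the point $z_\sigma^\chi$ is stationary for the data $\bar x+E\sigma t^\chi$. Its output is $\bar x+E\sigma_+t^\chi$.

The output determines $\sigma$, since $E$ is injective and no entry of $t^\chi$ vanishes. By Lemma 5(2), the pairs $(\sigma t^\chi,z_\sigma^\chi)$ are therefore all distinct. By (6), there are at least $2^m2^{m-k}$ of them. The first entry has only $2^m$ possible sign patterns, so one pattern carries at least $2^{m-k}$ distinct series. These take distinct values on a dense open set of small $(\tau_1,\dots,\tau_m)$. The image of this set is the required open set.

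Under the additional assumptions, the signs of the Hessian determinants sum to one [1]. The number $M$ of stationary points is then odd, so $M\ge2^{m-k}+1$. Exactly $(M-1)/2$ of them have a negative Hessian determinant. □

## 4 Explicit forms attaining the bounds

**Proposition 10** *Let $X$ be a polyhedron, a Euclidean ball, an ice-cream cone, a positive semidefinite cone, or a finite product of such sets. Then $\Pi_X$ uses at most $\ell(X)$ sign conditions.*

*Proof* All systems below are polynomial, and their solutions are bounded when $u$ is.

*Balls.* For $X=\{x:\|x\|\le\rho\}$ with $\rho>0$, we have $\ell(X)=1$. Use the two systems

$$\{V=u,\ \rho^2-\|u\|^2\ge0\},\qquad\{u=(1+w)V,\ \|V\|^2=\rho^2,\ w>0\}.$$

*Cones.* Both cones are self-dual. Hence $V=\Pi_X(u)$ is determined by the unique decomposition

$$u=V-w,\qquad V,w\in X,\qquad\langle V,w\rangle=0.$$

Let $e_1,\dots,e_d$ be the elementary symmetric functions of the eigenvalues of a symmetric $d\times d$ matrix. They are polynomials in its entries. The matrix is positive semidefinite of rank $q$ exactly when $e_1,\dots,e_q>0$ and $e_{q+1}=\dots=e_d=0$. Use one system for each possible pair of ranks of $V$ and $w$. These ranks sum to at most $d=\ell(X)$.

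For the ice-cream cone in $\mathbb R^n$, $n\ge2$, the same argument applies with $d=2$, $e_1(x)=x_n$ and $e_2(x)=x_n^2-\sum_{i<n}x_i^2$.

*Polyhedra.* Projecting onto the affine hull and splitting off the lineality space are affine operations. We may therefore assume that $X$ is pointed and full-dimensional in $\mathbb R^d$, where $d=\ell(X)\ge1$.

The graph of $\Pi_X$ is semialgebraic, and its Zariski closure $W$ has dimension $d$. Split the graph according to the signs of the polynomials that describe it. Each piece is defined in $W$ by equations and strict inequalities. By the Bröcker–Scheiderer theorem [4, Theorem 6.5.1], any finite conjunction of strict polynomial inequalities on an algebraic set of dimension $d\ge1$ is equivalent to $d$ such inequalities.

*Products.* Combine one system from each factor. The numbers of sign conditions add, and so do the lengths of chains of faces. □

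For a box $[a,b]$ with $a<b$, no general theorem is needed. In each coordinate use one of

$$\{V_i=a_i,\ u_i\le a_i\},\quad\{V_i=b_i,\ u_i\ge b_i\},\quad\{V_i=u_i,\ (u_i-a_i)(b_i-u_i)>0\}.$$

**Theorem 11** *For the sets in Proposition 10, the least number of sign conditions in a reformulation satisfying* (E1) *and* (E2) *is $\ell(X)$. It is attained by $\Phi=P_\alpha$ and $h(x,\theta)=x$, for every $0<\alpha<1$.*

*Proof* For the objective (3), $P_\alpha$ is convex and its only stationary point is $\Pi_X(\theta)$ [13, Theorems 3 and 4]. A finite convex function with a unique minimizer is coercive. Thus (E1) and (E2) hold.

Formula (2) consists of one projection and polynomial operations. By Proposition 10, it uses at most $\ell(X)$ sign conditions. Corollary 8 gives the lower bound. □

We close with four examples concerning sharpness and the assumptions. In each, the output $h$ is the variable $x$.

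1. *The count $2^{m-k}$ in Theorem 9 is sharp.* For $X=\mathbb R^n_+$ and $0\le k\le n$, let
$$\Phi=\sum_{i\le k}(x_i-(\theta_i)_+)^2+\sum_{i>k}(2x_i^3-3\theta_ix_i^2).$$
This function uses at most $k$ sign conditions. It has at most $2^{n-k}$ stationary points, and $\theta_+$ is one of them.

2. *Condition* (E2) *cannot be omitted from Theorem 6.* For $X=[0,\infty)$, the analytic function
$$e^{y_3}\left[(x-y_1^2)^2+(x-\theta-y_2^2)^2+y_1^2y_2^2\right]$$
is stationary exactly where the bracket vanishes. Such points exist, and all have $x=\theta_+$.

3. *Analyticity cannot be weakened to $C^\infty$ in Corollary 8.* Let $\psi(a)=e^{-1/a}$ for $a>0$ and $\psi(a)=0$ otherwise. Put
$$\Phi(x,\theta)=\int_0^x\big[\psi(a)\psi(a-\theta)-\psi(-a)-\psi(\theta-a)\big]\,da.$$
The integrand is nondecreasing in $a$ and has the sign of $a-\theta_+$. So $\Phi$ is $C^\infty$ and satisfies (E1) and (E2) for $X=[0,\infty)$.

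4. *Theorem 7 needs its restriction to algebraic functions.* The exponential penalty function $\frac12(x-\theta)^2+re^{-x/r}$ is analytic for $r>0$ and strongly convex in $x$. Its minimizer tends to $\theta_+$ as $r\downarrow0$.

## 5 Conclusion

A coercive reformulation whose stationary points are bounded and all correct needs one sign condition for each step in a chain of faces of $X$. Auxiliary variables and analytic operations cannot lower this number. For algebraic penalty functions satisfying the growth conditions of Theorem 7, passing to the limit in the penalty parameter cannot lower it either. The Li–Peng function uses the least possible number: $n$ for a full-dimensional polytope in $\mathbb R^n$, one for a ball, two for an ice-cream cone, and $d$ for the cone of positive semidefinite $d\times d$ matrices.

These results count sign conditions and do not measure running time. In particular, the description used for general polyhedra need not be efficient to evaluate. For curved sets, corners can give a larger bound than chains of faces, as happens for the intersection of two balls whose boundaries cross transversally. We do not know whether $P_\alpha$ is optimal for every closed convex semialgebraic set.

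## References

1. Amann, H.: A note on degree theory for gradient mappings. Proc. Am. Math. Soc. **85**, 591–595 (1982)
2. Andradas, C., Bröcker, L., Ruiz, J.M.: Constructible Sets in Real Geometry. Springer, Berlin (1996)
3. Bertsekas, D.P.: Necessary and sufficient conditions for a penalty method to be exact. Math. Program. **9**, 87–99 (1975)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. **95**, 329–357 (2003)
6. Denef, J., van den Dries, L.: $p$-adic and real subanalytic sets. Ann. Math. **128**, 79–138 (1988)
7. Di Pillo, G., Grippo, L.: Exact penalty functions in constrained optimization. SIAM J. Control Optim. **27**, 1333–1360 (1989)
8. van den Dries, L., Macintyre, A., Marker, D.: The elementary theory of restricted analytic fields with exponentiation. Ann. Math. **140**, 183–205 (1994)
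9. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
10. Fletcher, R.: A class of methods for nonlinear programming with termination and convergence properties. In: Abadie, J. (ed.) Integer and Nonlinear Programming. North-Holland, Amsterdam (1970)
11. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
12. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. Math. Program. **209**, 63–111 (2025); arXiv:2207.03512
13. Li, W., Peng, J.: Exact penalty functions for constrained minimization problems via regularized gap function for variational inequalities. J. Glob. Optim. **37**, 85–94 (2007)
14. McCrory, C., Parusiński, A.: Algebraically constructible functions. Ann. Sci. École Norm. Sup. **30**, 527–552 (1997)
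15. Montaña, J.L., Pardo, L.M., Recio, T.: A note on Rabin's width of a complete proof. Comput. Complexity **4**, 12–36 (1994)
16. Parusiński, A., Szafraniec, Z.: Algebraically constructible functions and signs of polynomials. Manuscripta Math. **93**, 443–456 (1997)
17. Rabin, M.O.: Proving simultaneous positivity of linear forms. J. Comput. Syst. Sci. **6**, 639–650 (1972)
18. Stella, L., Themelis, A., Patrinos, P.: Forward–backward quasi-Newton methods for nonsmooth optimization problems. Comput. Optim. Appl. **67**, 443–487 (2017)
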